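# THE COMPLEXITY OF GLOBAL MINIMIZATION FOR HÖLDER FUNCTIONS WITH FINITELY MANY CUSPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization over an interval of black box Hölder functions $g_0(x)+\sum_{k=1}^K g_k(x)|x-a_k|^{1/N}$, $N>1$. The points $a_k$ are unknown and may cluster, and the unknown functions $g_k$ have $s$ bounded derivatives. Lera and Sergeyev observed on such functions that local information accelerates the search. We determine how far the acceleration can go in the worst case. For fixed $N$, $s$, and $K$, the number of exact function values needed for accuracy $\varepsilon$ has order $\varepsilon^{-\kappa_K}$ with an explicit $\kappa_K<N$, whereas the Hölder condition alone gives $\varepsilon^{-N}$. The lower bound also holds for randomized methods. It is attained by a bisection algorithm that uses neither $N$, nor $K$, nor a Hölder constant, nor a reliability parameter. For $N\ge2$, the best deterministic passive methods have the exponent $\kappa_{2K}$.

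*AMS subject classification:* 65K05, 90C26, 65Y20.

*Key words:* Global optimization, Hölder functions, cusps, local information, lower bounds.

## 1 Introduction

Let $N>1$ and $\alpha=1/N$. Given $\varepsilon>0$, we look for a point $\hat x\in[0,1]$ such that

$$f(\hat x)-\min\{f(x):x\in[0,1]\}\le\varepsilon, \tag{1.1}$$

where

$$|f(x)-f(y)|\le h|x-y|^{\alpha},\qquad x,y\in[0,1]. \tag{1.2}$$

The function is accessible only through *trials*, i.e., exact evaluations. The left side of (1.1) is called the *error*. We distinguish two kinds of methods:

i) *sequential* methods, which may use earlier values to choose each trial point;

ii) *passive* methods, which fix all trial points in advance.

In both cases $\hat x$ may depend in any way on the values obtained.

Gourdin et al. [8] extended the Piyavskii method to the class (1.2). Lera and Sergeyev [10] simplified it, added adaptive estimates of local Hölder constants, and reported a strong acceleration. No improvement in order is possible on the whole class (1.2), where both kinds of methods need about $\varepsilon^{-N}$ trials (see [11]). However, the test functions of [10] fail to be Lipschitz only at finitely many points. An example is

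$$F_N(x)=\sum_{k=1}^5 k\,|\sin((3k+1)x+k)|\,|x-k|^{1/N},\qquad x\in[0,10].$$

We ask how much a method can gain on functions of this kind.

For integers $s,K\ge1$, let $\mathcal F_K$ consist of the functions

$$f(x)=g_0(x)+\sum_{k=1}^K g_k(x)|x-a_k|^\alpha,\qquad a_k\in[0,1], \tag{1.3}$$

where $g_k\in W^{s,\infty}[0,1]$ and $\|g_k^{(j)}\|_\infty\le1$ for $0\le j\le s$, $0\le k\le K$. We call the points $a_k$ *nodes* and assume no separation between them. Condition (1.2) holds with $h=2K+1$. After rescaling, $F_N$ belongs to $\mathcal F_5$ with $s=1$.

To state the answer, call a sequence $d$ of integers $1\le d_1\le\dots\le d_J\le s$ a *chain* of length $J$, and put

$$\nu_j=d_1+\dots+d_j-1,\qquad \theta_j=\frac{2\nu_1+1}{\nu_1+\alpha}\prod_{i=2}^j\Big(1+\frac{d_i}{\nu_i}\Big),\qquad \kappa(d)=\frac{\theta_J}{\nu_J+s+1-\alpha}. \tag{1.4}$$

Let $\kappa_1=1/s$. For $K\ge2$, let $\kappa_K$ be the maximum of $\kappa(d)$ over chains of length at most $K-1$. For example,

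$$\kappa_K=\frac{N(K-1)}{K-1+s-1/N} \tag{1.5}$$

if $s=1$ and $K\ge2$, or if $N\ge2$ and $K\in\{2,3\}$.

We prove that the worst-case number of sequential trials needed on $\mathcal F_K$ has exact order $\varepsilon^{-\kappa_K}$, even if randomization is allowed. For deterministic passive methods and $N\ge2$, the exact order is $\varepsilon^{-\kappa_{2K}}$. In that range, choosing trials sequentially has the same effect as halving the number of cusps.

The closest earlier results concern piecewise smooth functions. Plaskota and Wasilkowski [12] and Plaskota et al. [13] showed, for integration and for $L^p$ approximation with $p<\infty$, that adaption restores the smooth rate when there is one singular point. With two singular points its worst-case advantage disappears. Cusps behave differently, because a cluster of them leaves a trace at a distance.

De Boor and Rice [6] obtained the smooth approximation rate in the presence of algebraic singularities, assuming that local error bounds are available. Our lower bound shows that function values alone cannot give this rate uniformly on $\mathcal F_K$ when $K\ge2$. Choi et al. [5] gave guaranteed locally adaptive minimization on a cone of functions with bounded second derivative, which excludes cusps. The instance-dependent bounds in [1], [15] concern guarantees valid on an entire Lipschitz class. The hiding of clustered singularities by cancellation of moments is familiar from super-resolution [2], [7].

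Section 2 presents the algorithm and Section 3 establishes its rate. Section 4 proves the lower bounds and makes a comparison with the first algorithm of [10]. Section 5 contains final remarks.

## 2 The algorithm

A mesh is called *graded* if the lengths of any two adjacent intervals differ by a factor of at most 2. The input consists of $s$ and an integer $n\ge s$.

**ALGORITHM 2.1.**

**STEP 0.** Make trials at $0,1/n,\dots,1$. Then execute STEPS 1–4 exactly $n$ times.

**STEP 1.** Denote the current trial points by $0=x_0<\dots<x_k=1$, and put $\Delta_i=x_i-x_{i-1}$.

**STEP 2.** For $i=1,\dots,k$, put $j=\min\{i-1,k-s\}$ and compute the characteristic

$$R_i=\Delta_i^s\,\big|f[x_j,\dots,x_{j+s}]\big|, \tag{2.1}$$

where the brackets denote a divided difference. Let $P_i$ be the polynomial of degree less than $s$ that interpolates $f$ at $x_j,\dots,x_{j+s-1}$.

**STEP 3.** Select an interval with the largest characteristic. As long as the selected interval has a strictly longer neighbor, select such a neighbor instead.

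**STEP 4.** Make a trial at the midpoint of the selected interval.

**STEP 5.** Among the $n$ meshes examined in STEP 2, take one with the smallest value of $\max_iR_i$. For this mesh, return a point $\hat x$ attaining $\min_i\min\{P_i(x):x\in[x_{i-1},x_i]\}$.

The algorithm makes $2n+1$ trials. All lengths have the form $2^{-j}/n$, and a bisected interval has no longer neighbor, so all meshes are graded. Multiplying $f$ by a positive number does not change the run, so a bound for the functions $g_k$ need not be known.

As in the local tuning of [10], the characteristic uses neighboring trial values. Refinement by local error indicators is a standard idea (see [5], [6]). What has to be established is how large an error the indicators (2.1) can overlook.

## 3 Convergence properties

Below, $c$ and $C$ denote positive constants that depend only on $N$, $s$, and $K$, unless stated otherwise. We write $|I|$ for the length of an interval and $\|u\|_I=\max_I|u|$. By compactness and scaling, polynomials $u,v$ of bounded degree satisfy

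$$\int_I|uv|\ge c|I|\,\|u\|_I\|v\|_I,\qquad\text{and}\qquad \|v\|_I\ge c|I|^{\deg v}\ \text{ if $v$ is monic}. \tag{3.1}$$

For a chain $d$, put $\delta_j=\theta_j/(\nu_j+d_j)$. Then $\delta_1=1/(\nu_1+\alpha)$, and for $j\ge2$

$$\theta_j=\theta_{j-1}+d_j\delta_j,\qquad \delta_j=\frac{\theta_{j-1}}{\nu_j}=\delta_{j-1}\frac{\nu_{j-1}+d_{j-1}}{\nu_{j-1}+d_j}\le\delta_{j-1}. \tag{3.2}$$

**LEMMA 3.1.** *Every chain satisfies $\kappa(d)<\delta_J\le N$. The sequence $\kappa_K$ increases strictly to $N$. If $N\ge2$ and $K\ge2$, then $\kappa_K$ is attained by a chain with $d_1=1$.*

PROOF. The first assertion follows from $d_J<s+1-\alpha$ and (3.2).

Appending another copy of $d_J$ adds $d_J\delta_J$ to the numerator of $\kappa(d)$ and $d_J$ to its denominator, so it increases $\kappa(d)$. The chain of $J$ ones gives $NJ/(J+s-\alpha)$. This number tends to $N$, and for $J=1$ it exceeds $1/s$ because $(1-\alpha)(s-\alpha)>0$.

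If $\alpha\le1/2$, then $\theta_1\le N$. Replacing $d_1$ by 1 therefore decreases no factor of $\theta_J$, and it does not increase $\nu_J$. □

Put $\beta=s-1+\alpha$ and $\Phi(x)=x^{s-1}|x|^\alpha$. To a functional

$$T(\psi)=\sum_k\sum_{i=0}^{s-1}t_{ki}\psi^{(i)}(a_k)$$

we associate the function $\varphi_T(x)=T(\Phi(x-\cdot))$. For $i<s$, $\Phi^{(i)}(x)$ is a nonzero multiple of $x^{s-1-i}|x|^\alpha$. Hence the functions $\varphi_T$ are exactly the sums $\sum_kp_k(x)|x-a_k|^\alpha$ with polynomials $p_k$ of degree less than $s$.

The next lemma controls $T$ by finitely many values, uniformly as nodes collide. Its proof uses bases of divided differences, as Batenkov and Yomdin [3], [4] do for Prony systems.

**LEMMA 3.2.** *Let $0<\sigma<1$ and $L\ge1$. Let $X\subset[-1+\sigma,1-\sigma]$ consist of $s(K+1)$ points at mutual distances at least $\sigma$. Suppose that $T$ has at most $K$ nodes, all with $|a_k|\ge1$, that $P$ is a polynomial of degree less than $s$, and that $|P+\varphi_T|\le\tau$ on $X$. Then, with $C$ depending also on $\sigma$ and $L$:*

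*a) $|T(\psi)|\le C\tau\|\psi\|_{C^{sK}}$ for every smooth $\psi$ vanishing outside $[-L,L]$;*

*b) if all nodes satisfy $|a_k|\ge L+1$, then $|P+\varphi_T|\le C\tau$ on $[-L,L]$.*

PROOF. For $|x|<|a|$ we have $\Phi(x-a)=\Phi(-a)(1-x/a)^\beta$. The function

$$G(x,u)=\sum_{j\ge s}\binom{\beta}{j}(-x)^ju^{j-s}$$

is analytic for $|ux|<1$, and $\partial_x^sG$ is a nonzero multiple of $(1-ux)^{\alpha-1}$. For some polynomial $\tilde P$ of degree less than $s$,

$$P(x)+\varphi_T(x)=\tilde P(x)+V(G(x,\cdot)),\qquad V(\omega)=T\big(a\mapsto\Phi(-a)a^{-s}\omega(1/a)\big). \tag{3.3}$$

List the numbers $1/a_k$, each $s$ times, as $u_1,\dots,u_m$, where $m\le sK$. By Newton's interpolation formula,

$$V(\omega)=\sum_{j=1}^m v_j\,\omega[u_1,\dots,u_j].$$

We claim that for every $(u_1,\dots,u_m)\in[-1,1]^m$, with arbitrary repetitions, the values of $\tilde P+V(G(x,\cdot))$ on $X$ determine $\tilde P$ and $v$.

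Suppose that these values vanish and $v\ne0$. Put $\gamma=1-\alpha$. By Rolle's theorem, $V((1-ux)^{-\gamma})$ has at least $m$ distinct zeros in $[-1+\sigma,1-\sigma]$. Dividing $x$ and multiplying $u$ by $1-\sigma/2$, we may assume that $|x|,|u|<1$. With $\xi(x)=(1-x)/(1+x)$ we have

$$(1-ux)^{-\gamma}=\frac{2^\gamma}{\Gamma(\gamma)(1+x)^\gamma(1+u)^\gamma}\int_0^\infty e^{-z\xi(x)}e^{-z\xi(u)}z^{\gamma-1}\,dz.$$

The function $Z(z)=V\big((1+u)^{-\gamma}e^{-z\xi(u)}\big)$ is a nonzero exponential polynomial of order at most $m$. It therefore has at most $m-1$ real zeros, counted with multiplicity [14, Part V].

On the other hand, $Z(z)z^{\gamma-1}$ is orthogonal on $(0,\infty)$ to $m$ distinct exponentials $e^{-z\xi(x)}$. Let $Z$ have $l\le m-1$ sign changes there, and take a nonzero combination of $l+1$ of these exponentials that vanishes at them. By the same zero count, it changes sign exactly at these points. This contradicts the orthogonality. Thus $v=0$, and then $\tilde P=0$. The claim is proved.

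The linear map from $(\tilde P,v)$ to the values on $X$ is therefore injective. It depends continuously on $X,u_1,\dots,u_m$, which range over a compact set. Hence $v$ and the coefficients of $\tilde P$ are bounded by $C\tau$.

Assertion b) now follows from (3.3). For a), note that $T(\psi)=V(\omega)$ with $\omega(u)=u^{-s}\psi(1/u)/\Phi(-1/u)$. This function vanishes for $|u|<1/L$, so its $C^{sK}$ norm on $[-1,1]$ is at most $C\|\psi\|_{C^{sK}}$. □

We also need an inequality for piecewise polynomials. Testing a function against a polynomial with the same sign changes is classical (see [9]). Here only some of the sign changes are to be matched.

**LEMMA 3.3.** *Let an interval be divided into $p\le K-1$ pieces. On each piece, let $S$ be a polynomial of degree less than $s$, bounded there together with its derivatives by $C$. Suppose that $\eta=\max_I|I|^\alpha\|S\|_I>0$, where the maximum is over the pieces. Then there are a chain of length $J\le p$ and a monic polynomial $q$ of degree $\nu_J$, with all its zeros in the interval, such that*

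$$\Big|\int Sq\Big|\ge c\,\eta^{\theta_J}.$$

PROOF. Let the piece $I_1$ attain the maximum, and put the origin at its midpoint. Set $D(I)=\max_{y\in I}|y|$ and number the pieces by nondecreasing $D(I)$. Then $I_1\cup\dots\cup I_{j-1}$ is an interval adjacent to $I_j$. If $S$ has $m$ sign changes inside a piece $I$, the interpolation remainder formula gives

$$\|S\|_I\le C|I|^m. \tag{3.4}$$

We examine the pieces in order and accept or reject each of them. After examining $I_j$ we shall have:

- a chain of length $J\le j$;
- a monic $q$ of degree $\nu_J$ with zeros in $I_1\cup\dots\cup I_j$, such that $Sq$ has one sign on the accepted pieces;
- an accepted piece $W$ with $|W|\ge D(W)/2$.

They will satisfy

$$E:=\int_W|Sq|\ge c\eta^{\theta_J},\qquad D(I_j)\ge c\eta^{\delta_J}. \tag{3.5}$$

Accept $W=I_1$, let the zeros of $q$ be the $m$ sign changes inside it, and set $d_1=m+1$. By (3.4), $|I_1|\ge c\eta^{\delta_1}$. By (3.1), $E\ge c\eta|I_1|^{m+1-\alpha}\ge c\eta^{\theta_1}$.

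Now let $j\ge2$, $I=I_j$, and $D=D(I)$. Reject $I$ if

$$\int_I|Sq|<\gamma_jE,$$

where the constants $\gamma_j\in(0,1]$ will be chosen below. In this case nothing changes, and (3.5) persists.

Otherwise accept $I$. Let $m$ be the number of sign changes inside it, and append $e=\max\{d_J,m+1\}$ to the chain. Multiply $q$ by a monic polynomial $v$ of degree $e$, with $m$ zeros at these sign changes. Of the remaining $e-m\ge1$ zeros, put one at the inner endpoint of $I$ if this is needed to make the signs agree, and put the others at the outer endpoint. Then $Sqv$ has one sign on all accepted pieces.

We have $D\ge c\eta^{\delta_{J+1}}$. Indeed, if $e=d_J$, then $\delta_{J+1}=\delta_J$ and $D\ge D(I_{j-1})$. Otherwise $e=m+1$, and (3.4) gives

$$\gamma_jE\le\int_I|Sq|\le CD^{m+1+\nu_J}=CD^{\nu_{J+1}},$$

so the bound follows from (3.5) and (3.2).

If $|I|\ge D/2$, replace $W$ by $I$. Otherwise keep $W$. In the latter case all zeros of $v$ have modulus at least $D/2$, and either $D(W)\le D/4$ or $|W|\ge D/8$. In every case $\|v\|_W\ge cD^e$. By (3.1), the new value $E'$ of $E$ satisfies

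$$E'\ge c_0\gamma_j(2D)^eE, \tag{3.6}$$

where $c_0\in(0,1]$ does not depend on the numbers $\gamma_i$. By (3.2), this preserves (3.5).

On the pieces examined earlier, $|v|\le(2D)^e$. By (3.6), the acceptance of $I_j$ thus increases the ratio $\int_{I'}|Sq|/E$ of an earlier rejected piece $I'$ by a factor of at most $(c_0\gamma_j)^{-1}$. Define, downwards from $j=p$,

$$\gamma_j=\frac1{2K}\prod_{i=j+1}^p(c_0\gamma_i).$$

At the end, each rejected piece contributes at most $E/(2K)$ to $\int|Sq|$. Therefore $|\int Sq|\ge E/2$. □

We can now bound what a fixed number of neighboring trials may overlook. Put $M=(K+1)(s(K+1)+1)$.

**THEOREM 3.4.** *Let $f\in\mathcal F_K$, and let $x_0<\dots<x_M$ be a graded mesh in $[0,1]$ with $x_M-x_0\le t\le1$. If a polynomial $P$ of degree less than $s$ satisfies $|f(x_i)-P(x_i)|\le t^s$ for all $i$, then*

$$|f(x)-P(x)|\le Ct^{1/\kappa_K},\qquad x\in[x_0,x_M].$$

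PROOF. Put $\tau=t^s$. Divide the mesh into $K+1$ consecutive blocks of $s(K+1)+1$ intervals. Some block $B=[\bar x-\lambda,\bar x+\lambda]$ has no node in its interior. Let $X$ be the set of its interior mesh points.

Replace each $g_k$ by its Taylor polynomial of degree less than $s$ at $\bar x$. This changes $f$ by at most $C\tau$ on $[x_0,x_M]$. It is therefore enough to estimate a function $P_0+\varphi_T$ that is bounded by $C\tau$ on $X$, where $\deg P_0<s$ and $|t_{ki}|\le C$.

We first work in the coordinate $(x-\bar x)/\lambda$. Since $\Phi$ is homogeneous, the corresponding functional is $\psi\mapsto\lambda^\beta T(\psi((\cdot-\bar x)/\lambda))$. The mesh is graded, so $X$ satisfies the hypothesis of Lemma 3.2 and the whole mesh lies in $[-L,L]$, with $\sigma$ and $L$ depending only on $M$.

Choose $\Lambda\in\{L+1,\dots,L+K+1\}$ such that no node has modulus in $(\Lambda,\Lambda+1)$. Split the functional into $T_+$, $T_-$, and $T_\infty$, according as the nodes lie in $[1,\Lambda]$, in $[-\Lambda,-1]$, or elsewhere. Take a smooth cutoff that equals 1 near $[1,\Lambda]$ and is supported in $[1-\sigma/2,\Lambda+1/2]$. Lemma 3.2 a), applied to its product with $\psi$, gives

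$$|T_+(\psi)|\le C\tau\|\psi\|_{C^{sK}[1-\sigma/2,\,\Lambda+1]}. \tag{3.7}$$

The symmetric bound holds for $T_-$. In particular $|\varphi_{T_\pm}|\le C\tau$ on $X$. Hence $|P_0+\varphi_{T_\infty}|\le C\tau$ on $X$, and by Lemma 3.2 b) also on $[-L,L]$.

It remains to estimate $\varphi_{T_+}$, the case of $\varphi_{T_-}$ being the same. We return to the original coordinate, in which (3.7) implies

$$|T_+(\psi)|\le C\tau\lambda^{-\beta}\|\psi\|_B\qquad\text{for polynomials $\psi$ of degree less than $sK$}. \tag{3.8}$$

Let $a'\le a''$ be the extreme nodes of $T_+$. They lie within $C\lambda$ of $\bar x$. If $\psi^{(s-1)}$ is absolutely continuous and $\pi$ is the Taylor polynomial of $\psi$ at $a'$ of degree less than $s$, then

$$T_+(\psi)=T_+(\pi)+\int_{a'}^{a''}S\psi^{(s)},\qquad S(y)=\sum_{a_k>y}\sum_{i<s}t_{ki}\frac{(a_k-y)^{s-1-i}}{(s-1-i)!}, \tag{3.9}$$

where the sum is over the nodes of $T_+$. The function $S$ has at most $K-1$ pieces and bounded derivatives on each. Define $\eta$ as in Lemma 3.3, with $\eta=0$ if there are no pieces.

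Take $\psi=\Phi(x-\cdot)$ with $x\in[x_0,x_M]$. Then $\|\pi\|_B\le C\lambda^\beta$ and $|\psi^{(s)}(y)|\le C|x-y|^{\alpha-1}$. Since $\int_I|x-y|^{\alpha-1}dy\le C|I|^\alpha$, (3.8) and (3.9) give

$$|\varphi_{T_+}(x)|\le C(\tau+\eta).$$

If $\eta>0$, take $q$ from Lemma 3.3 and choose $\psi$ with $\psi^{(s)}=q$ and $\pi=0$. Its degree is $\nu_J+s<sK$, and $\|\psi\|_B\le C\lambda^{\nu_J+s}$. Therefore

$$c\eta^{\theta_J}\le|T_+(\psi)|\le C\tau\lambda^{\nu_J+1-\alpha}\le Ct^{\nu_J+s+1-\alpha}.$$

Thus $\eta\le Ct^{1/\kappa(d)}\le Ct^{1/\kappa_K}$. Finally, $\tau\le t^{1/\kappa_K}$ by Lemma 3.1. □

**THEOREM 3.5.** *For all $N>1$, $K\ge1$, and $f\in\mathcal F_K$, the error of Algorithm 2.1 is at most $Cn^{-1/\kappa_K}$.*

PROOF. We may assume that $n$ is large. Let $\rho(x)$ be the distance from $x$ to the set of nodes, and let $\rho_i$ be its minimum on $[x_{i-1},x_i]$. On a graded mesh,

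$$R_i\le C\Delta_i^s(\Delta_i+\rho_i)^{\alpha-s}. \tag{3.10}$$

Indeed, if $\rho_i$ exceeds a sufficiently large multiple of $\Delta_i$, then $|f^{(s)}|\le C\rho_i^{\alpha-s}$ between the points used in (2.1). Otherwise we use $R_i\le C\Delta_i^\alpha$, which follows from (1.2).

Let $R$ be the value of $\max_iR_i$ on the mesh chosen in STEP 5. We show that $R\le Cn^{-s}$, assuming $R>0$. In each iteration STEP 3 starts from an interval with $R_i\ge R$, and the length doubles at every move. The bisected interval $I$ thus satisfies $|I|\ge\Delta_i$ and $\rho(x)\le\rho_i+2|I|$ for $x\in I$. The right side of (3.10) increases with $\Delta_i$, so

$$|I|\ge cR^{1/s}\rho(x)^{1-\alpha/s},\qquad x\in I.$$

The bisected intervals containing a given point in their interior have lengths that decrease by factors of 2. Summing over all $n$ bisected intervals, we get

$$n=\sum_I\int_I\frac{dx}{|I|}\le CR^{-1/s}\int_0^1\rho(x)^{\alpha/s-1}dx\le CR^{-1/s},$$

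as required.

Fix an interval $[x_{i-1},x_i]$ of the chosen mesh, and take $M+1$ consecutive mesh points that include those used in (2.1). Their spacings are comparable to $\Delta_i$. The function $f-P_i$ vanishes at $s$ consecutive ones, and its divided differences on any $s+1$ consecutive ones are bounded by $CR\Delta_i^{-s}$. Proceeding point by point in both directions gives $|f-P_i|\le CR$ at all $M+1$ points.

Theorem 3.4 with $t=C/n$ now yields $|f-P_i|\le Cn^{-1/\kappa_K}$ on $[x_{i-1},x_i]$. The error of $\hat x$ is at most twice this bound. □

**COROLLARY 3.6.** *There is a method whose only input is the number $n$ of allowed trials and whose error on $\mathcal F_K$ is at most $Cn^{-1/\kappa_K}$ for all $N$, $s$, and $K$.*

PROOF. Run Algorithm 2.1 with $n_s=\lfloor n/(8s^2)\rfloor$ for each $s$ such that $n_s\ge s$. Evaluate $f$ at the outputs and return the best one (or any point if $n<8$). This takes at most $\sum_s4n_s\le n$ trials. □

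**COROLLARY 3.7.** *There is a passive method with $n+1$ trials whose error on $\mathcal F_K$ is at most $Cn^{-1/\kappa_{2K}}$.*

PROOF. Use the uniform mesh and return a minimizer of any $\tilde f\in\mathcal F_K$ that agrees with the data. The function $(f-\tilde f)/2$ belongs to $\mathcal F_{2K}$ and vanishes on the mesh. Apply Theorem 3.4 to it with $P=0$. □

## 4 Lower bounds

We construct a function of height about $\varepsilon$ with very small support. Its nodes lie at growing distances from one another, and each new cusp cancels several terms of the tail left by the previous ones. In the following lemma the constants depend on $N$, $s$, and the chain.

**LEMMA 4.1.** *Let $d$ be a chain of length $J$, let $\varepsilon$ be small, and put $t=\varepsilon^{\kappa(d)}$. There is a function*

$$\Psi(x)=g(x)+\sum_{k=0}^Jp_k(x)|x-a_k|^\alpha,\qquad 0=a_0<\dots<a_J\le t/4,$$

*that vanishes outside $(-t,t)$ and satisfies $\max|\Psi|\ge c\varepsilon$. Here $|g^{(i)}|\le C$ for $0\le i\le s$, and the $p_k$ are polynomials of degree less than $s$ with coefficients bounded by $C$.*

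PROOF. Put $D_j=\varepsilon^{\delta_j}$, $a_j=D_1+\dots+D_j$, $I_j=[a_{j-1},a_j]$, and $\nu=\nu_J$. By (3.2) and Lemma 3.1, $D_1\le\dots\le D_J=o(t)$. Moreover,

$$D_j^{\nu_j+d_j}=\varepsilon^{\theta_j}=D_{j+1}^{\nu_j+d_{j+1}}.$$

It follows that

$$D_i^{\mu+d_i}\le D_j^{\mu+d_j}\qquad\text{if } i<j\text{ and }\mu\ge\nu_{j-1}. \tag{4.1}$$

Consider the functions that vanish outside $[0,a_J]$ and are polynomials of degree less than $d_j$ on each $I_j$. They form a space of dimension $\nu+1$. Choose in it a nonzero $S$ orthogonal to all polynomials of degree less than $\nu$. Put $b_j=\|S\|_{I_j}/D_j^{d_j-1}$ and normalize $S$ by $\max_jb_j=1$. By Markov's inequality, the derivatives of $S$ on each piece are bounded by $C$. By (4.1),

$$\int|S(y)|y^\nu dy\le C\varepsilon^{\theta_J}=Ct^{\nu+s+1-\alpha}. \tag{4.2}$$

We next show that $b_1\ge c$. For $j\ge2$, the function $S$ has at most $d_j+\dots+d_J-1=\nu-\nu_{j-1}-1$ sign changes on $[a_{j-1},a_J]$. Take a nonzero polynomial $v$ of at most this degree with $Sv\ge0$ there. Since $S$ is orthogonal to $y^{\nu_{j-1}}v(y)$,

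$$\int_{I_j}|Sv|\,y^{\nu_{j-1}}dy\le\sum_{i<j}\int_{I_i}|Sv|\,y^{\nu_{j-1}}dy.$$

As $a_j\le JD_j$, we have $\|v\|_{[0,a_j]}\le C\|v\|_{I_j}$. Hence (3.1) gives

$$b_jD_j^{\nu_{j-1}+d_j}\le C\sum_{i<j}b_iD_i^{\nu_{j-1}+d_i}.$$

By (4.1), $b_j\le C\max_{i<j}b_i$ for every $j\ge2$. Thus $b_1\ge c$.

Define

$$\varphi(x)=\alpha\int S(y)\,\mathrm{sign}(x-y)|x-y|^{\alpha-1}dy.$$

Write the polynomial of $S$ to the right of $a_k$ minus the one to its left as $\sum_ie_{ki}(y-a_k)^i$. Integrating over the pieces gives

$$\varphi(x)=\sum_{k=0}^Jp_k(x)|x-a_k|^\alpha,\qquad p_k(x)=\sum_{i<s}\frac{i!\,e_{ki}}{(\alpha+1)\cdots(\alpha+i)}(x-a_k)^i. \tag{4.3}$$

The coefficients are bounded, and $p_k(a_k)$ is the jump of $S$ at $a_k$.

Apply Lemma 3.2 a), for $J+1$ nodes, in the coordinate $1+x/D_1$. There $a_0$ becomes 1, and the other nodes are at least 2. Take fixed test functions that equal $(a-1)^i$ near 1 and vanish outside $[1/2,3/2]$. They bound each coefficient $e_{0i}D_1^{i+\alpha}$ by $C\|\varphi\|_{[-2D_1,0]}$. Consequently,

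$$\|\varphi\|_{[-2D_1,0]}\ge cD_1^\alpha\|S\|_{I_1}=cb_1D_1^{\nu_1+\alpha}\ge c\varepsilon. \tag{4.4}$$

For $|x|\ge t/2$, differentiate under the integral sign and subtract from the kernel its Taylor polynomial in $y$ of degree less than $\nu$. Orthogonality and (4.2) give

$$|\varphi^{(i)}(x)|\le Ct^{\nu+s+1-\alpha}|x|^{\alpha-1-\nu-i}\le Ct^{s-i},\qquad0\le i\le s. \tag{4.5}$$

Let $\chi$ be smooth, equal to 1 on $[-1/2,1/2]$, and supported in $(-1,1)$. Put $g(x)=(\chi(x/t)-1)\varphi(x)$, so that $\Psi(x)=\chi(x/t)\varphi(x)$. The lemma follows from (4.3)–(4.5). □

**THEOREM 4.2.** *Let $N>1$, $s,K\ge1$, and let $\varepsilon$ be small. Suppose that a sequential method, possibly randomized, makes at most $n$ trials and, for each $f\in\mathcal F_K$, achieves (1.1) with probability at least $2/3$. Then $n\ge c\varepsilon^{-\kappa_K}$.*

PROOF. For $K\ge2$, apply Lemma 4.1 to a chain attaining $\kappa_K$, with a large constant multiple of $\varepsilon$ in place of $\varepsilon$. After multiplication by a suitable constant, $\Psi$ has a minimum below $-\varepsilon$ and vanishes outside $(-t,t)$, where $t\le C\varepsilon^{\kappa_K}$. Its translates $\Psi(\cdot-z)$, $t\le z\le1-t$, belong to $\mathcal F_K$. For $K=1$, the function $-2\varepsilon\chi(x/t)$ with $t=C\varepsilon^{1/s}$ has the same properties.

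The rest is the usual argument with disjoint bumps (see [11]). Choose $f$ uniformly among $m=\lfloor1/(2t)\rfloor$ translates whose intervals $(z-t,z+t)$ are disjoint. Fix the random choices of the method and run it on the zero function. Its trial points and its output meet at most $n+1$ of these intervals. For every other translate the run is identical and the error exceeds $\varepsilon$. Therefore $(n+1)/m\ge2/3$. □

**THEOREM 4.3.** *Let $N\ge2$, $s,K\ge1$, and let $\varepsilon$ be small. A deterministic passive method that achieves (1.1) for all $f\in\mathcal F_K$ makes at least $c\varepsilon^{-\kappa_{2K}}$ trials.*

PROOF. By Lemma 3.1, $\kappa_{2K}$ is attained by a chain with $J\le2K-1$ and $d_1=1$. We use the construction of Lemma 4.1 for this chain. Let $m$ be the number of its entries equal to 1, and put $w=\varepsilon^N$. Then $a_k=kw$ for $k\le m$. The function $S$ is constant on each of $I_1,\dots,I_m$, and on the other pieces it is $o(1)$ as $\varepsilon\to0$.

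Orthogonality forces $S$ to have at least $\nu$ sign changes, which is the largest possible number. So $S$ changes sign at every interior node. Taking $S>0$ on $I_1$, we obtain

$$(-1)^kp_k(a_k)=A_k+o(1),\qquad 0\le A_k\le2,\quad A_0,A_1\ge c,\quad A_k=0\ \text{ for }k>m.$$

For a constant $Q$ to be chosen, put

$$f_0=Qx^2+g+\sum_{k\text{ even}}p_k|x-a_k|^\alpha,\qquad f_1=Qx^2-\sum_{k\text{ odd}}p_k|x-a_k|^\alpha.$$

Each of these functions has at most $K$ cusps, and $f_0-f_1=\Psi$. The functions $g$ and $(p_k(x)-p_k(a_k))|x-a_k|^\alpha$ have bounded Lipschitz constants on $[-1,1]$. On this interval we can therefore write, for $l=0,1$,

$$f_l(x)=w^\alpha G_l(x/w)+Qx^2+e_l(x),\qquad G_l(y)=\sum_{k\equiv l\ (\mathrm{mod}\ 2)}A_k|y-k|^\alpha,$$

where $|e_l(x)-e_l(x')|\le o(1)|x-x'|^\alpha+C|x-x'|$.

The function $G_l$ is concave between consecutive integers of parity $l$, and it attains its minimum at such an integer $k_l\in[0,m]$. If $y$ is at distance at least $1/2$ from all integers of parity $l$, then

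$$G_l(y)-G_l(k_l)\ge c_1|y-k_l|^\alpha \tag{4.6}$$

with a constant $c_1>0$. For large $|y|$ this follows from $A_l\ge c$ and $G_l(k_l)\le C$. In the remaining bounded range it follows from $G_l''\le-c$ between those integers.

For every $x\in[-1,1]$, inequality (4.6) applies to $y=x/w$ for at least one $l$. With $r=|x-k_lw|\ge w/2$ we get

$$f_l(x)-f_l(k_lw)\ge(c_1-o(1))r^\alpha-Cr+Qr^2-2Qmwr.$$

Fix $Q$ so that $Cr\le c_1r^\alpha/4+Qr^2$ for all $r\ge0$. For small $\varepsilon$, the right side is then at least $c_1r^\alpha/2\ge c\varepsilon$. Thus every point has error at least $c\varepsilon$ for $f_0$ or for $f_1$.

Any $n$ trial points leave a gap of length at least $1/(n+1)$ in $[0,1]$. If $1/(n+1)\ge2t$, translate $f_0$ and $f_1$ so that $(-t,t)$ falls into this gap, and divide both by a constant so that they belong to $\mathcal F_K$. They give identical data, so the method has error at least $c\varepsilon$ on one of them. Since $t=\varepsilon^{\kappa_{2K}}$, rescaling $\varepsilon$ proves the theorem. □

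Table 1 gives some values of the exponent, computed from (1.4). Its last two entries for $s=10$ come from the chains $(1,1,2)$ and $(1,1,1,2)$. They exceed the right side of (1.5), so that formula does not hold in general.

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|---|
| $s=1$ | 1 | 4/3 | 8/5 | 12/7 | 16/9 |
| $s=2$ | 1/2 | 4/5 | 8/7 | 4/3 | 16/11 |
| $s=10$ | 1/10 | 4/21 | 8/23 | 40/81 | 18/29 |

Table 1: the exponent $\kappa_K$ for $N=2$. The Hölder condition alone gives the exponent 2.

Finally, consider the method $A1$ of [10], which uses a fixed constant $H>h$ and starts with trials at 0 and 1. With $z_i=f(x_i)$, it computes

$$y_i=\frac{x_{i-1}+x_i}2-\frac{(z_i-z_{i-1})\Delta_i^{1-\alpha}}{2H},\qquad M_i=\min\{z_{i-1}-H(y_i-x_{i-1})^\alpha,\ z_i-H(x_i-y_i)^\alpha\}.$$

It makes the next trial at the point $y_i$ with the smallest $M_i$, and it returns the best trial point. Two cusps already hold this method to the rate of the whole Hölder class, up to a logarithm.

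**PROPOSITION 4.4.** *For every $s\ge1$, $H>2$, and large $n$, there is $f\in\mathcal F_2$ satisfying (1.2) with $h=2$ on which the error of $A1$ after $n$ trials is at least $c(n\ln n)^{-1/N}$. Here $c$ depends on $N$ and $H$.*

PROOF. Take $f(x)=|x-1/3|^\alpha-|x-1/3-w|^\alpha$, where $w=c_2/(n\ln n)$ and $c_2$ is small. Then $|f|\le w^\alpha$ and $f(1/3)=-w^\alpha$. Also,

$$|f(x)|\le Cw|x-1/3|^{\alpha-1}\qquad\text{if }|x-1/3|\ge2w. \tag{4.7}$$

We have $-w^\alpha-H\Delta_i^\alpha\le M_i\le w^\alpha-H(\Delta_i/2)^\alpha$. During the first $n$ trials some interval always has length at least $1/n$. Since $w=o(1/n)$, every subdivided interval has length at least $1/(4n)$.

We claim that after $j$ subdivisions of the interval containing $1/3$, its endpoints are within $C_1jw\le2^{-j}/12$ of those of the dyadic interval of length $2^{-j}$ containing $1/3$. This is clear for $j=0$. If it holds for $j$, the endpoints are at distance at least $2^{-j}/4$ from $1/3$, and a further subdivision requires $2^{-j}\ge1/(5n)$. By (4.7), the new point is then within $C_1w$ of the midpoint, with $C_1$ independent of $j$ and $c_2$. Moreover $j\le\log_2(5n)$, so $C_1(j+1)w\le2^{-j-1}/12$ if $c_2$ is small. This proves the claim.

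All trial points are therefore at distance at least $1/(40n)$ from $1/3$. By (4.7), their values are $O(wn^{1-\alpha})=o(w^\alpha)$. Hence the error is at least $w^\alpha/2$. □

For comparison, when $N\ge2$ the error of Algorithm 2.1 on $\mathcal F_2$ is $O(n^{-(s+1-1/N)/N})$.

## 5 Conclusion

For Hölder functions with $K$ cusps of the form (1.3), the worst-case number of trials has been shown to have order $\varepsilon^{-\kappa_K}$. The exponent is smaller than $N$ for every $K$ and tends to $N$ as $K$ grows. It is attained without knowledge of the parameters of the class, and neither local tuning of any kind nor randomization can lower it. For $N\ge2$, the exact exponent of deterministic passive methods is $\kappa_{2K}$.

The results concern orders of magnitude for exact function values. The constants come partly from compactness, and their growth with $N$, $s$, and $K$ has not been estimated. For passive methods with $1<N<2$, the upper bound of Corollary 3.7 holds, but we have not proved that it is sharp.
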